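# Committee polyhedral separability: the quadratic loss of boosting is unavoidable in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum affine separating committee (MASC) problem asks for the fewest halfspaces whose majority vote separates two finite sets in $\mathbb R^n$. For fixed $n$, boosting finds in polynomial time a committee of length $O(q^2\ln m)$, where $q$ is the optimum and $m$ is the number of points. We prove that no smaller exponent of $q$ can be achieved in all fixed dimensions. Unless $NP$ has quasi-polynomial algorithms, a committee of length $q^{2-O(1/\sqrt n)}$ cannot be found in polynomial time, even for sets in general position. The bound persists if the output may be any one-hidden-layer network with bounded monotone activations and inverse-polynomial margin. Under randomized reductions, we also exclude the approximation ratio $m^{1/4-O(1/\sqrt n)}$. For an explicitly listed family of weak classifiers, we show that the optimal exponent of $m$ in the ratio is exactly $1/2$.

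**Keywords** Polyhedral separability · Affine committees · Boosting · Hardness of approximation

## 1 Introduction

When a system of linear inequalities has no solution, one may settle for a collection of vectors such that each inequality is satisfied by most of them. In pattern recognition, such a collection becomes a committee classifier

$$h(x)=\operatorname{sign}\sum_{j=1}^q\operatorname{sign}(c_j^Tx-d_j).$$

Its capacity grows with the length $q$. Structural risk minimization therefore calls for the shortest committee consistent with a given sample of $m$ points. This is the MASC problem. Its restriction to samples in general position in a space of fixed dimension $n$ is denoted by MASC-GP($n$).

Khachay (2015) obtained the ratio $O((m\ln m/n)^{1/2})$ for MASC-GP($n$). His argument turns a committee of length $q$ into a weak learner with edge $1/(2q)$, and boosts this learner back into a committee of length $O(q^2\ln m)$. The round trip squares the length. Halfspaces in a fixed dimension form a small and highly structured class, so one might hope that a geometric algorithm could avoid this loss.

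We show that it cannot. Assuming that $NP$ has no quasi-polynomial algorithms (randomized ones, for the second claim), we prove the following.

(i) For MASC-GP($n$), no polynomial-time algorithm guarantees length $OPT^{2-C/\sqrt n}$, where $C$ is an absolute constant and $n$ is any sufficiently large fixed dimension (Theorem 5).

(ii) The same problem has no approximation algorithm with ratio $m^{1/4-C/\sqrt n}$ (Theorem 6).

(iii) If the weak classifiers are listed in the input, then $m^{1/2}$ is the approximation threshold, up to a factor $m^{o(1)}$ (Theorem 4).

The main difficulty in (i) is that a reduction chooses only the points. The solver may use arbitrary hyperplanes, and almost quadratically more of them than the intended solution has.

Sections 2–4 contain related work, definitions, and the known results that we use. Section 5 develops the reduction, Sect. 6 states the lower bounds, and Sect. 7 lists open questions. The proofs are given in the appendices.

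## 2 Related work

Mazurov (1971) showed that any two disjoint finite sets admit a separating committee. In unbounded dimension, the MASC problem has no constant-factor approximation unless $P=NP$ (Khachai 2008). The MASC-GP($n$) problem is $NP$-hard for every $n>1$ (Khachay and Poberii 2009), and so is exact training of two-layer networks in the plane (Froese and Hertrich 2023). We know of no published lower bound beyond a constant factor for MASC-GP($n$). For explicitly listed weak classifiers, a logarithmic lower bound is due to Khachay (2007).

Polynomial inapproximability has recently been established for codes and lattices. In particular, Song's theorem, presented by Gao (2026), gives nearly linear hardness for the closest codeword problem. That reduction uses tables indexed by essentially the same fingerprints as ours. Its equations hold over a finite field, whereas we need real equations with small coefficients and a lower bound on their violation. Over the reals, Lin et al. (2026) prove a condition-number barrier for sparse least squares under a small-set expansion hypothesis.

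Our proof borrows several known devices. Signed local assignments come from Dinur et al. (2003). Lemma 1 combines the $\ell_1$-isometry property of expanders (Berinde et al. 2008) with a closure argument from proof complexity (Alekhnovich and Razborov 2001). Lemma 3 uses matching vectors on a sphere (Dvir et al. 2011), the powering construction of small-bias sets (Alon et al. 1992), symmetrization (Minsky and Papert 1969), and the $\Lambda(p)$ sets of Rudin (1960). Lemma 4 uses Kronecker substitution. Amplifying violations by orthogonal rows, as in Theorem 4, follows the discrepancy lower bound of Charikar et al. (2011).

## 3 Problem statement

Let $A,B\subset\mathbb Q^n$ be disjoint finite sets and $m=|A\cup B|$. The points of $A$ have label $1$, and those of $B$ have label $-1$.

**Definition 1** Affine functions $f_1,\dots,f_q$ form a *separating committee of length* $q$ if more than half of them are positive at each point of $A$, and more than half are negative at each point of $B$.

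**Problem 1** (MASC-GP($n$)) Given $A$ and $B$ such that any $n+1$ points of $A\cup B$ are affinely independent, find a separating committee of the least length $OPT$.

Our lower bound covers a wider class of classifiers.

**Definition 2** A *network* of *width* $Q$ is a function $F(x)=\sum_{j=1}^Q\alpha_j\varphi_j(c_j^Tx)$, where $\alpha_j\in\mathbb R$ and each $\varphi_j:\mathbb R\to[-1,1]$ is monotone. Its *weight* is $\sum_j|\alpha_j|$. It *separates* $A$ and $B$ if $F\ge1$ on $A$ and $F\le-1$ on $B$.

A separating committee of length $q$ gives the separating network $\sum_j\operatorname{sign}f_j$, whose width and weight equal $q$.

**Problem 2** (Minimum Committee, MC) Given $m$ labeled examples and the $\pm1$ values of finitely many weak classifiers on them, find a shortest sequence of these classifiers, repetitions allowed, in which a strict majority is correct on every example.

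## 4 Known results

### 4.1 Approximation by boosting

**Theorem 1** (Khachay 2015) *For every fixed $n$, a committee of length $O(OPT^2\ln m)$ can be found in polynomial time. The MASC-GP($n$) problem can be approximated within $O((m\ln m/n)^{1/2})$.*

**Remark 1** The MC problem can be approximated within $O((m\ln m)^{1/2})$ by standard rounding. A basic optimal solution of its linear relaxation has at most $m$ non-zero entries. Multiply it by $1+t$, where $t=(m\ln(2m+2))^{1/2}$, and round the entries independently and without bias to adjacent integers. By Hoeffding's inequality, with probability at least $1/2$ the result is feasible and has length at most $(1+2t)OPT$.

### 4.2 Expanders and a generalization bound

Let $p$ be a prime and $\mathbb F=\mathbb F_p$. The next statement is Theorem 3.3 of Guruswami et al. (2009), with their parameter $h$ equal to $p^{c-1}$. Linearity for such a choice was noted by Cheraghchi (2009).

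**Theorem 2** *Let $c\ge2$ and $N,r\ge1$ be integers, and let $Y=\mathbb F_{p^c}$. In time polynomial in $p^c$, $N$ and $r$, one can construct $\mathbb F$-linear maps $h_y:Y^N\to Y^r$, $y\in Y$, with the following property. For every $\Lambda\subset Y^N$ with $|\Lambda|\le p^{(c-1)r}$, the set $\Gamma(\Lambda)=\{(y,h_y(s)):y\in Y,\ s\in\Lambda\}$ satisfies*

$$|\Gamma(\Lambda)|\ge(1-Nr/p)\,|Y|\,|\Lambda|.$$

We call $p^{(c-1)r}$ the *capacity* of this family. The following special case of Theorem 1 of Srebro et al. (2010) is needed only for Theorem 6.

**Theorem 3** *Let $\mathcal H$ be a class of real functions with worst-case Rademacher complexity $\mathcal R_m$ on $m$ points. Consider a non-negative loss that has a 2-Lipschitz derivative and is at most $b$ on $\mathcal H$. With probability at least $9/10$ over $m$ i.i.d. examples, every member of $\mathcal H$ with zero empirical loss has expected loss $O(\mathcal R_m^2\ln^3m+b/m)$.*

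## 5 A three-stage reduction

We start from the following problem. Given $s_1,\dots,s_N,s_*\in\{0,1\}^N$, decide whether $s_*$ is the sum of a subfamily of $s_1,\dots,s_N$. We call an instance *positive* or *negative* accordingly. The problem contains Exact Cover and is therefore $NP$-complete.

After padding, $N=2^\ell$ is sufficiently large. Choose a prime $p$ with $N^2<p<2N^2$, so that the sums may be computed in $\mathbb F^N$, and put

$$d=\ell^2,\qquad M=\lfloor p^{1/3}\rfloor^d.$$

As $N\to\infty$,

$$p^{O(\ell)}=M^{o(1)},\qquad p^d=M^{3+o(1)},\qquad M=2^{O(\log^3N)}.$$

### 5.1 Sparse systems of tables

A *table* is a complex-valued function $w$ on a space $\mathbb F^r$. Its image under a map $T$ is $T_*w(a')=\sum_{Ta=a'}w(a)$. We write $\delta_a$ for the unit mass at $a$. For a family from Theorem 2, put $P=|Y|$ and define

$$(H\mu)(y,a)=\sum_{s:\,h_y(s)=a}\mu(s).$$

The operator $H$ has $\ell_1$-norm $P$.

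**Lemma 1** *Suppose that $Nr/p\le1/8$ and that $|\Lambda|$ does not exceed the capacity. For every $J\subset Y\times Y^r$, there are a set $\Lambda_0\subset\Lambda$ with $|\Lambda_0|\le8|J|/P$ and a linear operator $L$ of $\ell_1$-norm at most 1 with two properties. The operator $L$ annihilates all vectors supported on $J$, and $LH\mu=\mu|_{\Lambda\setminus\Lambda_0}$ for every $\mu$ supported on $\Lambda$.*

For $J=\varnothing$, this gives a *left inverse of $H$ on $\Lambda$*. See Appendix 1 for the proof.

**Definition 3** A *table system* has unknown tables $w_j$ on $\mathbb F^{d_j}$, $j=0,1,\dots$, where $d_0=0$, so that $w_0$ is a number. Each equation has the form

$$\sum_i(T_i)_*w_{j_i}=0,\tag{1}$$

where the sum involves at most three distinct tables and the $T_i$ are affine maps into a common space. The *residual* $\Delta(w)$ is the sum of the $\ell_1$-norms of the left-hand sides.

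**Lemma 2** *In time $M^{O(1)}$ one can construct a table system with at most $S=p^{O(\ell)}$ tables and equations, all of dimension at most $6d$, such that:*

*(i) for a positive instance, the system has a solution with $w_0=1$ in which every table is zero or of the form $\pm\delta_a$;*

*(ii) for a negative instance, $|w_0|\le S\Delta(w)$ whenever every table has at most $M$ non-zero entries.*

The proof is given in Appendix 2. Part (ii) places no restriction on the signs or magnitudes of the entries.

### 5.2 A sample over a finite field

Put $e(t)=\exp(2\pi it/p)$. Every function on $\mathbb F^D$ has an expansion $\Psi(z)=\sum_a\widehat\Psi(a)e(a\cdot z)$. Its *terms* are the non-zero summands.

**Definition 4** A labeling $\sigma:\mathcal D\to\{-1,1\}$ of a set $\mathcal D\subset\mathbb F^D$ has *cost at most* $tp^r$ if it agrees on $\mathcal D$ with a sum of at most $t$ functions $\pm\mathbf 1_V$, where each $V$ is an affine subspace of codimension at most $r$.

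**Lemma 3** *Fix integers $\lambda\ge2$ and $k\ge1$. In time $M^{O(1)}$, one can either recognize the instance as negative or construct the following: a set $\mathcal D\subset\mathbb F^D$ with $D=O(kd)$, a labeling $\sigma$, a distribution $\mathcal P$ on $\mathcal D$, and an integer $q_0$ with $M\le q_0\le M^{1+O(1/k)}$. They have the following properties.*

*(i) For a positive instance, $\sigma$ has cost at most $q_0$.*

*(ii) For a negative instance, every real function $\Psi$ on $\mathbb F^D$ with*

$$\|\widehat\Psi\|_1\le M^{2\lambda+1},\qquad \mathbb E_{z\sim\mathcal P}\big(\tfrac12-\sigma(z)\Psi(z)\big)_+^2\le p^{-3}\tag{2}$$

*has at least $M^{2-O(1/k)}$ terms.*

*The constants in $O(kd)$ and $O(1/k)$ depend only on $\lambda$.*

Here is the idea of the proof, which occupies Appendix 3. The sample has $M$ classes, and each class is served by its own copy of the table system. In the negative case, a copy with $K$ terms leaks noise of relative size about $K^{-1/2}$ into every other class. The total noise is about $(M/K)^{1/2}$, which forces $K$ to be nearly $M$. The cells, masks and repetitions in the construction prevent a solver from repairing the violated equations one at a time.

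### 5.3 Passing to a fixed dimension

**Lemma 4** *Fix $n$. Let $\sigma$ be a labeling of $\mathcal D\subset\mathbb F^D$, and let $W$ be a positive integer. Suppose that $p$ is sufficiently large and $D,\ln W\le\sqrt p$. Put $\Theta=20n^2p^{1+8\lceil D/n\rceil}$. In time polynomial in $p^D$ and $W$, one can construct disjoint sets $A,B\subset\mathbb Q^n$ with $A\cup B$ in general position, and for each $z\in\mathcal D$ a random point $X_z\in A\cup B$ with label $\sigma(z)$, such that:*

*(i) if $\sigma$ has cost at most $q_0$, then $A$ and $B$ have a separating committee of length at most $q_0\Theta$;*

*(ii) for every network $F$ of width $Q$ and weight at most $W$, there is a real function $\Psi$ on $\mathbb F^D$ with at most $Q\Theta$ terms and $\|\widehat\Psi\|_1\le W\Theta$ such that $|\mathbb EF(X_z)-\Psi(z)|\le1/2$ for all $z\in\mathcal D$.*

This lemma is proved in Appendix 4.

## 6 Lower bounds

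### 6.1 Explicitly listed weak classifiers

**Theorem 4** *Unless $NP\subseteq DTIME(2^{O(\log^3N)})$, the MC problem has no polynomial-time algorithm with ratio $m^{1/2-\varepsilon}$ for any $\varepsilon>0$.*

The proof, in Appendix 5, uses only the first stage of the reduction. By Remark 1, the exponent $1/2$ is exact.

### 6.2 The MASC-GP($n$) problem

**Theorem 5** *For every integer $\lambda\ge2$, there are constants $C$ and $n_0$ such that the following holds for each fixed $n\ge n_0$. Unless $NP\subseteq DTIME(2^{O(\log^3N)})$, no polynomial-time algorithm, given an instance of MASC-GP($n$) and an integer $q$, distinguishes between the cases:*

*(i) there is a separating committee of length at most $q$;*

*(ii) every separating network of weight at most $q^\lambda$ has width greater than $q^{2-C/\sqrt n}$.*

*This remains true for instances with $m\le q^{O(1)}$.*

A committee of length at most $q^2$ has weight at most $q^\lambda$. This gives a converse to Theorem 1.

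**Corollary 1** *Under the same assumption, for every $\varepsilon\in(0,1)$ there is a dimension $n=O(\varepsilon^{-2})$ in which no polynomial-time algorithm for MASC-GP($n$) guarantees length $OPT^{2-\varepsilon}(\ln m)^{O(1)}$.*

Random subsampling yields a bound in terms of the sample size.

**Theorem 6** *There are constants $C$ and $n_0$ such that, for each fixed $n\ge n_0$, the MASC-GP($n$) problem has no polynomial-time algorithm with ratio $m^{1/4-C/\sqrt n}$, unless $NP\subseteq BPTIME(2^{O(\log^3N)})$.*

Both theorems are proved in Appendix 6.

**Remark 2** Some dependence on $n$ in Theorem 5 is to be expected. By the discrepancy bounds of Matoušek et al. (1993), a vote of halfspaces with margin $1/q$ can be thinned to $q^{2-2/(n+1)+o(1)}$ members.

## 7 Conclusions and future work

Squaring the optimum is inherent in the committee problem: geometry can lower the exponent 2 only by an amount that tends to zero as the dimension grows. Table 1 compares our lower bounds with the guarantees of Sect. 4.1.

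**Table 1** Guarantees and lower bounds

| Problem | Quantity | Achievable (Sect. 4.1) | Excluded in this paper |
|---|---|---|---|
| MASC-GP($n$) | length | $O(OPT^2\ln m)$ | $OPT^{2-O(1/\sqrt n)}$ |
| MASC-GP($n$) | ratio | $O((m\ln m/n)^{1/2})$ | $m^{1/4-O(1/\sqrt n)}$ |
| MC | ratio | $O((m\ln m)^{1/2})$ | $m^{1/2-\varepsilon}$ |

Three questions are not settled here.

(i) For MASC-GP($n$), we determine the limiting exponent of $OPT$ but not that of $m$, which lies between $1/4$ and $1/2$.

(ii) Our bounds say nothing about small dimensions, such as the plane.

(iii) The reductions take quasi-polynomial time because of the recursion in Lemma 2. We do not know whether the assumption $P\ne NP$ suffices.

## Appendix 1: Proof of Lemma 1

Let $\Lambda_0$ be a maximal subset of $\Lambda$ with $|\Gamma(\Lambda_0)\setminus J|\le\frac34P|\Lambda_0|$. Since $|\Gamma(\Lambda_0)|\ge\frac78P|\Lambda_0|$, we have $|\Lambda_0|\le8|J|/P$.

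Put $J'=J\cup\Gamma(\Lambda_0)$. By maximality, $|\Gamma(\Lambda')\setminus J'|\ge\frac34P|\Lambda'|$ for every $\Lambda'\subset\Lambda\setminus\Lambda_0$. By Hall's theorem, the elements $s\in\Lambda\setminus\Lambda_0$ can be assigned pairwise disjoint sets $\Gamma_s\subset\Gamma(\{s\})\setminus J'$ of size $t=\lfloor3P/4\rfloor$.

Let $(L_0f)(s)$ be the sum of $f$ over $\Gamma_s$. Then $L_0$ has norm at most 1 and annihilates the vectors supported on $J'$. On vectors supported on $\Lambda\setminus\Lambda_0$, we have $L_0H=tI+E$ with $\|E\|\le P-t$. Hence $\|(tI+E)^{-1}\|\le1/(2t-P)\le1$, and $L=(tI+E)^{-1}L_0$ has the required properties. ∎

## Appendix 2: Proof of Lemma 2

Apply Theorem 2 with $c=2$ and $r=d$. Then $P=p^2$, the capacity is $p^d$, and the maps $h_y$ take values in $\mathbb F^{2d}$. We regard $\mathbb F^N$ and $\mathbb F^{4d}$ as subspaces of their domain. All norms in this appendix are $\ell_1$-norms.

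**Construction.** Take a complete binary tree with leaves $1,\dots,N$. A *call* at a node consists of tables $R_y(t,a)$, $y\in Y$, on $\mathbb F^{2d}\times\mathbb F^{2d}$. We refer to $t$ as the *tag*.

A call at leaf $i$ has two further tables $\mu_0,\mu_1$ on $\mathbb F^{2d}$ and the equations

$$R_y=\mu_0\otimes\delta_0+\mu_1\otimes\delta_{h_y(s_i)}.$$

A call at an internal node has further tables $U_{y,y'}(t,a,a')$ on $(\mathbb F^{2d})^3$, for $y,y'\in Y$. It imposes three groups of equations.

1. The table $R_y$ equals the image of $U_{y,y}$ under $(t,a,a')\mapsto(t,a+a')$.
2. For every $(z,y')\in Y^2$, there is a new call at the left child. Its $y$-th table equals the image of $U_{y,y'}$ under $(t,a,a')\mapsto(h_z(t,a'),a)$.
3. For every $(z,y)\in Y^2$, there is a new call at the right child. Its $y'$-th table equals the image of $U_{y,y'}$ under $(t,a,a')\mapsto(h_z(t,a),a')$.

We start with one call at the root and require $R_y=w_0\delta_{(0,h_y(s_*))}$.

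To reach the form (1), rewrite each equation $R=\dots$ as the pair $\bar R+R=0$ and $\bar R+\dots=0$, with a new table $\bar R$. The residual of the original equations is at most the residual $\Delta$ of the new ones. The recursion has depth $\ell$ and branching $2P^2$, so there are $p^{O(\ell)}$ tables and equations.

**Positive instances.** Fix a solution. For a node $v$, let $s_v$ be the sum of the chosen vectors below $v$. A call at $v$ with tag $t$ receives $R_y=\delta_{(t,h_y(s_v))}$. If $v$ has children $l$ and $r$, put $U_{y,y'}=\delta_{(t,h_y(s_l),h_{y'}(s_r))}$. The calls at the children then have the same form. At a leaf, one of $\mu_0,\mu_1$ is $\delta_t$ and the other is zero. This proves (i).

**Negative instances.** Let $V_v$ be the set of subset sums of the vectors below $v$. Regard the tables of a call as one vector $R$ with two indices, $t$ and $(y,a)$. An operator applied to one index keeps its $\ell_1$-norm.

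*Claim.* For a call at a node $v$ of height $j$, there are $\Lambda\subset V_v$ with $|\Lambda|\le8M$ and a vector $\mu$ supported on $\mathbb F^{2d}\times\Lambda$ such that $\|R-H\mu\|\le P^{6j}\Delta$. Here $H$ acts on the second index.

At leaf $i$, take $\Lambda=\{0,s_i\}$. At an internal node, put $\varepsilon=P^{6(j-1)}\Delta$. Let $\Lambda_l$ be the union of the sets supplied by the $P^2$ left calls, so that $|\Lambda_l|\le8MP^2$. Let $L_l$ be a left inverse of $H$ on $\Lambda_l$, and put $\Pi_l=HL_l$. This operator has norm at most $P$ and fixes $H\mu$ whenever $\mu$ is supported on $\Lambda_l$. Define $\Lambda_r$ and $\Pi_r$ in the same way.

Regard $U$ as a vector with indices $t$, $(y,a)$ and $(y',a')$. Let $\Pi_l$ act on the second index and $\Pi_r$ on the third.

Fix $y'$. At most $PM$ pairs $(t,a')$ occur in the support of the corresponding slice of $U$. Applying $H$ to the index $(t,a')$ of this slice gives the left calls $(z,y')$, $z\in Y$, up to the residuals of the second group of equations. By induction, $I-\Pi_l$ maps each of these calls to a vector of norm at most $(1+P)\varepsilon$. Now apply a left inverse of $H$ on the set of occurring pairs, and sum over $y'$. The result is

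$$\|(I-\Pi_l)U\|\le\varepsilon':=(1+P)(P^2\varepsilon+\Delta).$$

The same bound holds for $\Pi_r$. Therefore $\|U-\Pi_l\Pi_rU\|\le(1+P)\varepsilon'$.

There is a vector $\mu'$ on $\mathbb F^{2d}\times\Lambda_l\times\Lambda_r$ such that the $(y,y')$ block of $\Pi_l\Pi_rU$ is its image under $(t,s,s')\mapsto(t,h_y(s),h_{y'}(s'))$. Let $\mu''$ be the image of $\mu'$ under $(t,s,s')\mapsto(t,s+s')$. The first group of equations and the linearity of $h_y$ give

$$\|R-H\mu''\|\le\varepsilon'':=(1+P)\varepsilon'+\Delta.$$

It remains to shrink the support. The set $\Lambda_l+\Lambda_r\subset V_v$ has at most $64M^2P^4\le p^d$ elements. Apply Lemma 1 to it, with $J$ the set of pairs $(y,a)$ occurring in the support of $R$. Since $|J|\le PM$, we get $|\Lambda_0|\le8M$. Since $LR=0$, the part of $\mu''$ outside $\Lambda_0$ has norm at most $\varepsilon''$. Deleting this part leaves a vector $\mu$ with

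$$\|R-H\mu\|\le(1+P)\varepsilon''\le P^6\varepsilon.$$

This proves the claim.

At the root, $\|w_0H\delta_{(0,s_*)}-H\mu\|\le2P^{6\ell}\Delta$, and $s_*\notin\Lambda$ because the instance is negative. A left inverse on $\Lambda\cup\{s_*\}$ gives $|w_0|\le2P^{6\ell}\Delta$. ∎

## Appendix 3: Proof of Lemma 3

### Construction

**Classes.** The *classes* are the $M$ vectors $c\in\{0,\dots,\lfloor p^{1/3}\rfloor-1\}^d$. In $\mathbb F^{d+1}$, define

$$u_c=(c,\|c\|_2^2),\qquad E_b=\{(u',u''):u''-2b\cdot u'+\|b\|_2^2=0\}.$$

Since $\|b-c\|_2^2<p$, we have $u_c\in E_b$ if and only if $b=c$.

Choose vectors $\gamma_c\in\mathbb F^{kd}$, any $2k$ of which are linearly independent. A greedy choice succeeds because $(Mp)^{2k}<p^{kd}$.

**Cells and tests.** Index the tables of Lemma 2 by elements of $\mathbb F^{\ell'}$, where $\ell'=O(\ell)$. Give $w_0$ the index 0, and leave some index unused. A *cell* is a vector

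$$g=(u,j,x_0,x)\in\mathbb F^{d+1}\times\mathbb F^{\ell'}\times\mathbb F\times\mathbb F^{6d}=\mathbb F^{d_*},\qquad d_*\le8d.$$

Shorter vectors $x$ are padded with zeros. Fix a cell $o$ with an unused index, and put $o_c=(u_c,0,0,0)$.

A *test* $\tau$ is a list of at most three cells $g_i(\xi)$ that depend affinely on a parameter $\xi$. There are two kinds of tests.

- For each equation (1), with $T_ia=L_ia+t_i$, take $\xi=(u,x_0,x)$ and $g_i(\xi)=(u,\ j_i,\ x_0+t_i\cdot x,\ L_i^Tx)$.
- For each $x_0\ne0$, take $\xi=u$ and the single cell $(u,0,x_0,0)$.

There are at most $S+p$ tests. Write $\tau(\xi)=\sum_i(\delta_{g_i(\xi)}-\delta_o)$ and $\langle f,\nu\rangle=\sum_gf(g)\nu(g)$.

**Configurations.** A *configuration of class* $c$ is a multiset of $3k+1$ cells whose counting measure is

$$\nu=\nu_c+\sum_{l=1}^kn_l\tau_l(\xi_l),\qquad\nu_c=\delta_{o_c}+3k\delta_o.$$

Here the $n_l$ are non-negative integers with $\sum_ln_l\le k$. Let $\mathcal P_c$ be the distribution obtained by choosing the $k$ tests, their parameters, and the vector $(n_l)$ uniformly and independently.

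**Masks and points.** Put $s=\lceil(2\lambda+2)d/k\rceil$. For a *mask* $\omega=(\alpha,\beta)\in\mathbb F^s\times\mathbb F^s$, define

$$\mu(\omega)=\sum_{t=1}^s\beta_t(\alpha_t,\alpha_t^2,\dots,\alpha_t^{d_*}).$$

The set $\mathcal D$ consists of the points

$$z=\Big(v,\ \big(\omega_i,\ g_i+\mu(\omega_i)\big)_{i=1}^{3k+1}\Big),$$

where $v\in\mathbb F^{kd}$, the masks are arbitrary, and $(g_i)$ is an ordering of a configuration. Thus $D=O(kd)$. If the configuration has class $c$, put

$$\sigma(z)=\operatorname{sq}(\gamma_c\cdot v),\qquad\operatorname{sq}(t)=\operatorname{sign}\cos(2\pi t/p).$$

To sample from $\mathcal P$, choose $c$ uniformly, choose $\nu\sim\mathcal P_c$, and choose the ordering, the masks and $v$ uniformly.

### Positive instances

Take the solution from Lemma 2(i), and define

$$f_b(u,j,x_0,x)=\mathbf 1[u\in E_b]\sum_aw_j(a)\mathbf 1[x_0+a\cdot x=0].$$

For unused indices, put $f_b=0$. By (1), $\langle f_b,\tau(\xi)\rangle=0$ for tests of the first kind. The same is immediate for tests of the second kind. Hence, for a configuration of class $c$,

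$$\langle f_b,\nu\rangle=f_b(o_c)=\mathbf 1[b=c].$$

In particular, no configuration has two classes. If the construction meets one that does, it reports a negative instance. Otherwise $\sigma$ is well defined.

For a positive instance, we now have

$$\sigma(z)=\sum_b\sum_i\operatorname{sq}(\gamma_b\cdot v)f_b(g_i).$$

Split each summand according to the values of $\gamma_b\cdot v$, of $\omega_i$, and of the table index of $g_i$. Every non-zero piece is $\pm\mathbf 1_V$ for an affine subspace $V$ of codimension at most $2s+\ell'+3$. The cost is therefore at most

$$q_0=M(3k+1)Sp^{4s+\ell'+4}=M^{1+O(1/k)}.$$

### Negative instances

**Step 1: linear functions of a configuration.** Let $f$ be a function of one cell with fewer than $M$ terms. Let $V(f)$ be the sum, over all tests $\tau$, of the $\ell_1$-norms of the Fourier coefficients of $\xi\mapsto\langle f,\tau(\xi)\rangle$. We claim that, for every class $c$ and every configuration $\nu$ of any class,

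$$|\langle f,\nu-\nu_c\rangle|\le C_0V(f),\qquad C_0=2(pS+1)+k.\tag{3}$$

Put $f'=f-f(o)$. For $\beta\in\mathbb F^{d+1}$, let $w_j^\beta(a)$ be the Fourier coefficient at $(\beta,1,a)$ of the function $f'(u,j,x_0,x)$ of $(u,x_0,x)\in\mathbb F^{d+1}\times\mathbb F\times\mathbb F^{d_j}$. Each of these tables has at most $M$ non-zero entries.

For a test of the first kind, the coefficient of $\langle f,\tau(\cdot)\rangle$ at $(\beta,1,a')$ is $\sum_i(T_i)_*w_{j_i}^\beta(a')$. Thus $\sum_\beta\Delta(w^\beta)\le V(f)$, and Lemma 2(ii) gives $\sum_\beta|w_0^\beta|\le SV(f)$. Moreover,

$$\sum_{x_0}f'(u,0,x_0,0)e(-x_0)=p\sum_\beta w_0^\beta e(\beta\cdot u).$$

By the tests of the second kind, the summands with $x_0\ne0$ have total modulus at most $V(f)$. So $|f'(o_b)|\le(pS+1)V(f)$ for every $b$. Together with $|\langle f,\tau(\xi)\rangle|\le V(f)$, this proves (3).

**Step 2: polynomials of a configuration.** A *monomial* is a product of at most $k$ factors $\langle\chi,\nu\rangle$, where each $\chi$ is a character of $\mathbb F^{d_*}$. Let $\Phi$ be a linear combination of at most $K$ monomials, where $kK<M$. We claim that, for every class $c$ and every configuration $\nu$ of any class,

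$$|\Phi(\nu)|^2\le KM^{o(1)}\,\mathbb E_{\mathcal P_c}|\Phi|^2.\tag{4}$$

Put $\theta=\nu-\nu_c$. Inequality (3) holds on the span of the characters occurring in $\Phi$. By the Hahn–Banach theorem, on this span $\langle f,\theta\rangle$ is a fixed linear combination of the Fourier coefficients of the functions $\langle f,\tau(\cdot)\rangle$, with multipliers of modulus at most $C_0$.

Let $\Phi^{(j)}$ be the $j$-th derivative of the polynomial $\Phi$ at $\nu_c$, so that $\Phi(\nu)=\sum_{j=0}^k\Phi^{(j)}(\theta,\dots,\theta)/j!$. The form $\Phi^{(j)}$ is a combination of at most $k^jK$ products $\prod_{l\le j}\langle\chi_l,\theta_l\rangle$. For a tuple of tests $\bar\tau=(\tau_1,\dots,\tau_j)$, put

$$G_{\bar\tau}(\xi_1,\dots,\xi_j)=\Phi^{(j)}(\tau_1(\xi_1),\dots,\tau_j(\xi_j)).$$

Each $\langle\chi,\tau(\cdot)\rangle$ has at most four terms, so $G_{\bar\tau}$ has at most $(4k)^jK$ terms. Use the above representation of $\theta$ in each argument, and then the Cauchy–Schwarz inequality and Parseval's identity. This gives

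$$|\Phi^{(j)}(\theta,\dots,\theta)|\le C_0^j\sum_{\bar\tau}\|\widehat G_{\bar\tau}\|_1\le C_0^j\big((4k)^jK\big)^{1/2}\sum_{\bar\tau}\big(\mathbb E|G_{\bar\tau}|^2\big)^{1/2}.$$

The value $G_{\bar\tau}(\xi_1,\dots,\xi_j)$ is the coefficient of $n_1\cdots n_j$ in $\Phi(\nu_c+\sum_{l\le k}n_l\tau_l(\xi_l))$. This is a polynomial of degree at most $k$ in $(n_l)$, so it is determined by its values at the non-negative integer points with $\sum_ln_l\le k$. Hence the squared modulus of the coefficient is at most a constant, depending only on $k$, times the mean square of these values.

Average over the tests and their parameters. Since $C_0$ and the number of tuples $\bar\tau$ are $M^{o(1)}$, we obtain (4).

**Step 3: reducing $\Psi$ to such polynomials.** Let $\Psi$ have $Q'$ terms and satisfy (2). Put $W'=M^{2\lambda+1}$.

Average $\Psi$ over the masks. Suppose that a term has frequency $a\ne0$ on the block $g_i+\mu(\omega_i)$. Its average over $\beta_t$ vanishes unless $\alpha_t$ is a root of a fixed non-constant polynomial of degree at most $d_*$. Averaging over $\omega_i$ therefore multiplies the term by a factor of modulus at most $(d_*/p)^s\le p^{-s/2}$.

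It follows that the terms depending on more than $k$ cells contribute at most $W'p^{-sk/2}\le1/4$. Delete them and average over the orderings of the cells. We get a real function $\Psi_1(v,\nu)$ with $|\Psi_1|\le W'$. For $\nu$ of class $c$, it satisfies

$$\operatorname{sq}(\gamma_c\cdot v)\Psi_1(v,\nu)+\eta(v,\nu)\ge1/4,\tag{5}$$

where $\eta$ is the average of $(\frac12-\sigma\Psi)_+$ over masks and orderings. Put $\varepsilon(\nu)=\mathbb E_v\eta(v,\nu)$. By (2) and Jensen's inequality, $\mathbb E_c\mathbb E_{\mathcal P_c}\varepsilon^2\le p^{-3}$.

Define

$$\Phi_b(\nu)=\mathbb E_v\Psi_1(v,\nu)e(-\gamma_b\cdot v).$$

Let $Q_b$ be the number of terms of $\Psi$ whose $v$-frequency is $\gamma_b$, so that $\sum_bQ_b\le Q'$. Averaging a product of at most $k$ characters over the orderings gives a normalized sum over tuples of distinct positions. By inclusion–exclusion over the partitions of the factors, this sum is a combination of at most $k^k$ monomials. Hence $\Phi_b$ is a combination of at most $k^kQ_b$ monomials.

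**Step 4: the signal bounds the noise.** For $\nu$ of class $c$, put $I(\nu)=p(|\Phi_c(\nu)|+2\varepsilon(\nu))$. Multiply the left-hand side of (5) by $|\cos(2\pi\gamma_c\cdot v/p)|$, which lies in $[1/p,1]$, and average over $v$. This shows that the left-hand side of (5) has mean at most $p(|\Phi_c|+\varepsilon)$. Therefore

$$I\ge1/4,\qquad\mathbb E_v|\Psi_1|\le I.$$

Two sums of $k$ vectors $\gamma_b$ are equal only if their summands agree up to order. So $\mathbb E_v|\sum_bt_be(\gamma_b\cdot v)|^{2k}\le k!$ whenever $\sum_b|t_b|^2=1$. By duality and Hölder's inequality,

$$\Big(\sum_b|\Phi_b(\nu)|^2\Big)^{1/2}\le\sqrt k\,I^{1-1/(2k)}W'^{1/(2k)}\le\sqrt k\,(4W')^{1/(2k)}I(\nu).\tag{6}$$

**Step 5: counting.** Call a class $b$ *good* if $Q_b\le4Q'/M$ and $\mathbb E_{\mathcal P_b}\varepsilon^2\le4p^{-3}$. By Markov's inequality, at least $M/2$ classes are good.

Let $m_b$ be the maximum of $|\Phi_b|$ over the configurations of class $b$. For a good class, the bound $I\ge1/4$ gives $m_b\ge1/(4p)-4p^{-3/2}\ge2p^{-3/2}$. Hence $\mathbb E_{\mathcal P_b}I^2\le9p^2m_b^2$.

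Put $K=4k^kQ'/M$. If $kK\ge M$, then $Q'\ge M^{2-o(1)}$ and we are done. Otherwise, take a good class $c$ with the least $m_c$. By (4) and (6),

$$\frac M2m_c^2\le\sum_{b\text{ good}}m_b^2\le KM^{o(1)}\,\mathbb E_{\mathcal P_c}\sum_b|\Phi_b|^2\le KM^{o(1)}W'^{1/k}m_c^2.$$

Since $m_c>0$, this gives $Q'\ge M^{2-(2\lambda+1)/k-o(1)}$. ∎

## Appendix 4: Proof of Lemma 4

**Construction.** Put

$$L=\lceil D/n\rceil,\qquad Z=p^{4L},\qquad\rho=\frac1{4npZ},\qquad\delta=\frac\rho{8nW}.$$

Index the $D$ coordinates by pairs $(j,i)$ with $1\le j\le n$ and $0\le i<L$, treating missing coordinates as zero. A *lift* of $z$ is a vector $\tilde z\in\{0,\dots,p^2-1\}^D$ congruent to $z$ modulo $p$. Map it to the integer point

$$X(\tilde z)=\Big(\sum_i\tilde z_{j,i}\,p^{4i}\Big)_{j=1}^n\in[0,Z)^n.$$

Distinct lifts give distinct points.

For every lift of every $z\in\mathcal D$, divide the cube $X(\tilde z)+[-p\rho,p\rho]^n$ into subcubes of side $\delta$. Place one point with label $\sigma(z)$ inside each subcube. There are $m\le p^{2D}(16npW)^n$ points.

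To obtain general position, put the $i$-th point at the center of its subcube plus $t(i,i^2,\dots,i^n)$, for a small rational $t$. The determinant that tests affine independence of $n+1$ points is a polynomial in $t$ of degree $n$, whose leading coefficient is a Vandermonde determinant. So one of any $nm^{n+1}+1$ small values of $t$ works, and it can be found by trying them.

Let the coordinates of $\tilde z$ be independent, each a sum of $p$ independent uniform elements of $\{0,\dots,p-1\}$. Then $\tilde z\bmod p$ is uniform. Let $\zeta$ be a sum of $p$ independent uniform vectors from $[-\rho,\rho]^n$. Condition on $\tilde z\equiv z$, and let $X_z$ be the sample point of the subcube containing $X(\tilde z)+\zeta$.

**Proof of (i).** For $a\in\{0,\dots,p-1\}^D$, put $a^*_j=\sum_ia_{j,i}\,p^{4(L-1-i)}$. Expand $a^*\cdot X(\tilde z)$ in powers of $p^4$. Every coefficient is less than $Dp^3\le p^4$, so there are no carries, and the coefficient of $p^{4(L-1)}$ is $a\cdot\tilde z$. Thus $a\cdot z\in\mathbb F$ is determined by the integer $a^*\cdot X(\tilde z)\in[0,Z^2)$. On the cube around $X(\tilde z)$, the value $a^*\cdot x$ stays within $1/4$ of this integer.

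Consequently, twice any $\{-1,0,1\}$-valued function of $a\cdot z$ is, on the sample, a sum of at most $Z^2$ expressions

$$\pm\big(\operatorname{sign}(a^*\cdot x-i+\tfrac12)-\operatorname{sign}(a^*\cdot x-i-\tfrac12)\big),\qquad i\in\mathbb Z.$$

Let $V$ be the zero set of an affine map $T:\mathbb F^D\to\mathbb F^r$, and let $\psi=\delta_0-\delta_1$ on $\mathbb F$. Since $\psi$ has mean zero,

$$p^r\mathbf 1_V(z)=\sum_{\beta\in\mathbb F^r}\psi(\beta\cdot Tz).$$

Hence $2p^r\sigma$ is a sum of at most $2Z^2q_0\le q_0\Theta$ signs of affine functions. None of these functions vanishes on the sample, so they form a separating committee.

**Proof of (ii).** Consider one unit $\varphi(c^Tx)$. After rescaling its argument, we may assume that $\|c\|_\infty=1$. We make three approximations.

First, the variable $t=c^T(X(\tilde z)+\zeta)$ has density at most $1/(2\rho)$. By monotonicity, replacing $X_z$ with $X(\tilde z)+\zeta$ changes the expectation of the unit by at most

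$$\mathbb E|\varphi(t+n\delta)-\varphi(t-n\delta)|\le2n\delta/\rho=1/(4W).$$

Second, $|t|<nZ$. Expand $\varphi$ in a Fourier series on $[-nZ,nZ]$. The frequencies are $\pi j/(nZ)$, $j\in\mathbb Z$, and the coefficients have modulus at most 1. Put $j_0=nZ/\rho=4n^2pZ^2$. Averaging over $\zeta$ multiplies the $j$-th coefficient by a factor of modulus at most $\min\{1,(j_0/(\pi|j|))^p\}$. The averaged function is continuous and its series converges absolutely. The terms with $|j|>j_0$ contribute at most $2j_03^{-p}$. Since $X$ is linear, each of the other $2j_0+1$ terms has the form $\kappa\exp(2\pi i\,\theta\cdot\tilde z)$, with $\theta\in\mathbb R^D$ and $|\kappa|\le1$.

Third, consider the function $z\mapsto\mathbb E[\exp(2\pi i\,\theta\cdot\tilde z)\mid\tilde z\equiv z]$. Its Fourier coefficient at $a\in\mathbb F^D$ has modulus

$$\prod_{l=1}^D\left|\frac{\sin\pi p(\theta_l-a_l/p)}{p\sin\pi(\theta_l-a_l/p)}\right|^p.$$

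Each fraction has modulus at most 1. Its modulus is at most $2/3$ if $\theta_l-a_l/p$ is at distance at least $1/(2p)$ from $\mathbb Z$. For all but at most one $a$, this happens in some coordinate. So the function is within $p^D(2/3)^p$ of a single term with coefficient of modulus at most 1.

Sum over the units with their coefficients and take the real part. We obtain a function $\Psi$ with at most $2(2j_0+1)Q\le Q\Theta$ terms and $\|\widehat\Psi\|_1\le W\Theta$. The total error is at most

$$\tfrac14+W\big(2j_03^{-p}+(2j_0+1)p^D(2/3)^p\big).$$

This is at most $1/2$ for large $p$, because $\ln(Wj_0p^D)=O(\sqrt p\ln p)$. ∎

## Appendix 5: Proof of Theorem 4

Take $2M$ copies of the system of Lemma 2. We use $0/1$-valued features: one feature $\phi_*$, and one feature $\phi_{b,j,a}$ for each entry $a$ of each table $j$ of each copy $b$. The weak classifiers are the constants $\pm1$ and the functions $\pm(2\phi-1)$ for all features $\phi$.

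Apply Theorem 2 with $c=\ell$ and the least $r$ for which the capacity is at least $M^2$. Then $|Y|^r=M^{2+o(1)}$. Encode the pairs $(b,a')$, $a'\in\mathbb F^{6d}$, injectively in $Y^N$. Identify the elements of $Y^r$ with distinct non-zero vectors of $\mathbb F_2^t$, where $2^t=M^{2+o(1)}$.

The examples are as follows. Features that are not mentioned equal zero.

- For each equation (1), each $y\in Y$ and each $x\in\mathbb F_2^t$, there are two examples with $\phi_{b,j_i,a}=x\cdot h_y(b,T_ia)\bmod2$ for all $b,i,a$. One has $\phi_*=1$ and label $1$. The other has $\phi_*=0$ and label $-1$.
- For each $b\le M$, there is an example with label $1$ in which only the feature of $w_0$ in copy $b$ equals 1.
- For each $b>M$, there is an example with label $-1$ in which only that feature and $\phi_*$ equal 1.

Thus $m=M^{2+o(1)}$, and the construction takes time $M^{O(1)}$.

The sum of the votes of a committee of length $Q$ has the form

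$$\theta+\theta'\phi_*+\sum_{b,j,a}w_j^b(a)\phi_{b,j,a},$$

with at most $Q$ non-zero numbers $w_j^b(a)$.

For a positive instance, take the solution $w$ from Lemma 2(i). Put $\theta=-1$, $\theta'=2$, $w^b=2w$ for $b\le M$, and $w^b=-2w$ for $b>M$. This classifies all examples correctly and is realized by a committee of length at most $1+4MS=M^{1+o(1)}$.

For a negative instance, consider a committee of length $Q\le M^2/2$. The examples with $x=0$ show that $-\theta$ and $\theta+\theta'$ are positive. One of these two numbers is at least $\theta'/2$. By the last two groups of examples, $|w_0^b|\ge\theta'/2$ for at least $M$ copies. At least $M/2$ of these copies have at most $M$ non-zero entries. Lemma 2(ii) gives

$$\sum_b\Delta(w^b)\ge M\theta'/(4S).$$

Fix an equation. Let $f(b,a')$ be its left-hand side in copy $b$, and put $f_y=(h_y)_*f$. These vectors have at most $Q$ non-zero entries. By the first group of examples, $\sum_vf_y(v)(x\cdot v\bmod2)$ lies in a fixed interval of length $\theta'$ for all $x$. Its variance over uniform $x$ is $\|f_y\|_2^2/4$. Hence $\|f_y\|_2\le\theta'$ and $\|f_y\|_1\le\theta'\sqrt Q$.

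By Lemma 1, $\|f\|_1\le p^\ell\theta'\sqrt Q$. Summing over the equations, we get $M/(4S)\le Sp^\ell\sqrt Q$, that is, $Q\ge M^{2-o(1)}$.

The gap between the two cases is $M^{1-o(1)}=m^{1/2-o(1)}$. An algorithm with ratio $m^{1/2-\varepsilon}$ would therefore decide the source problem in time $M^{O(1)}$. ∎

## Appendix 6: Proofs of Theorems 5 and 6

Apply Lemma 3 with $k=\lfloor\sqrt n\rfloor$. If the instance is not recognized as negative, apply Lemma 4 with $W=M^{2\lambda}$, and put $q=q_0\Theta$. Since $D=O(kd)$,

$$\Theta=M^{O(1/\sqrt n)},\qquad M\le q\le M^{1+O(1/\sqrt n)},$$

with constants depending only on $\lambda$. For $n\ge n_0$, we thus have $\Theta\le M$ and $q\le M^2$. The running time and the number of points are $M^{O(1)}$.

For a positive instance, Lemmas 3(i) and 4(i) give a committee of length at most $q$.

For a negative instance, let $F$ be a network of width $Q$ and weight at most $W$ such that

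$$\mathbb E_{z\sim\mathcal P}\,\mathbb E\big(1-\sigma(z)F(X_z)\big)_+^2\le p^{-3}.\tag{7}$$

The function $\Psi$ from Lemma 4(ii) satisfies $(\frac12-\sigma\Psi(z))_+\le\mathbb E(1-\sigma F(X_z))_+$. By Jensen's inequality, it satisfies (2). Lemma 3(ii) then gives $Q\Theta\ge M^{2-O(1/k)}$, so that

$$Q\ge M^{2-O(1/\sqrt n)}\ge q^{2-O(1/\sqrt n)}.\tag{8}$$

For a separating network, the left-hand side of (7) is zero. Since $q^\lambda\le W$, Theorem 5 follows.

For Theorem 6, take $\lambda=2$. Keep only $m_0=M^4p^4$ independent random points $X_z$, with $z\sim\mathcal P$. They can be sampled in time $M^{O(1)}$ with negligible statistical error, and the resulting set is still in general position. In the positive case, a committee of length at most $q$ still exists.

In the negative case, let $\mathcal H$ consist of the sums of at most $M^2$ signs of affine functions. Halfspaces have VC-dimension $n+1$, so $\mathcal R_{m_0}=O(M^2/\sqrt{m_0})$. The loss $(1-\sigma F)_+^2$ has a 2-Lipschitz derivative and is $O(M^4)$ on $\mathcal H$.

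By Theorem 3, with probability at least $9/10$, every committee of length at most $M^2$ that separates the subsample has expected loss $O(M^4\ln^3m_0/m_0)\le p^{-3}$. Such a committee satisfies (7), and hence (8).

The gap between the two cases is therefore $M^{1-O(1/\sqrt n)}$, while the subsample has $m\le M^{4+o(1)}$ points. For a large enough $C$, an algorithm with ratio $m^{1/4-C/\sqrt n}$ would decide the source problem with bounded error in time $M^{O(1)}$. ∎
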